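\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage{algpseudocode,algorithm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Pack}{\mathcal{P}}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\Two}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}
\def\transp{^{\text{\sf T}}}
\newcommand{\matr}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{The complexity of Hoffman constants:\\ a classification by row sign patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\em local Hoffman constant} of a nonempty polyhedron $P=\{x:Ax\le b\}$ is
\[
H(A,b):=\sup_{u\notin P}\frac{\dist_\infty(u,P)}{\|(Au-b)^+\|_\infty}.
\]
The {\em homogeneous} constant is $H(A,0)$ and the {\em global} constant is $\sup_b H(A,b)$. We classify the complexity of all three on every class of matrices obtained by limiting the numbers of positive and negative entries in a row. Three cases occur. For packing and covering systems, all three constants can be approximated within a linear factor in polynomial time. In the second case, whose main example is the class of systems with two variables per inequality, the three constants behave differently. The homogeneous constant can be computed exactly in polynomial time. The local constant can be computed in time $L^{O(\log L)}$ on inputs of length $L$, but under the Exponential Time Hypothesis it cannot be approximated within an exponential factor in time $L^{o(\log L)}$. The global constant is NP-hard to approximate within an exponential factor. In all remaining classes, this NP-hardness holds for each of the three constants.
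\end{abstract}

\section{Introduction}

Hoffman's theorem~\cite{Hoff52} bounds the distance from a point to a polyhedron by a multiple of its constraint violation. The best such multiple appears in the linear convergence rates of projection, descent, and primal-dual methods~\cite{ApplHLL23,LeveL10,LuY23,LuoT93}, so one would like to be able to compute it. The general algorithms of Klatte and Thiere~\cite{KlatT95} and of Pe\~na, Vera, and Zuluaga~\cite{PenaVZ21} may examine exponentially many subsystems.

Suppose $A\in\R^{m\times n}$ and $P_A(b):=\{x:Ax\le b\}$ is nonempty. Unless a subscript says otherwise, all norms and distances in this paper are $\ell_\infty$ ones. Call $\|(Au-b)^+\|$ the {\em residual} of $u\in\R^n$. The {\em local Hoffman constant} $H(A,b)$ is the least $H\ge0$ such that
\[
\dist(u,P_A(b))\le H\cdot\|(Au-b)^+\|\quad\text{for all } u\in\R^n.
\]
The {\em homogeneous} and {\em global Hoffman constants} are
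\[
H_0(A):=H(A,0),\qquad H(A):=\sup\{H(A,b):P_A(b)\ne\emptyset\}.
\]

The global constant is NP-hard to approximate~\cite{Khac95,PenaVZ19}. Pe\~na~\cite{Pena23} gave a tractable upper bound on $H_0(A)$ and contrasted it with the difficulty of estimating $H(A,b)$ and $H(A)$. That bound can be arbitrarily loose. For instance, if $0<\epsilon<1$ and $A$ has rows $(1,-\epsilon)$, $(-1,-\epsilon)$, $(0,-1)$, then $H_0(A)=1$ while the bound is $1/\epsilon$. This leaves two questions. For which systems can Hoffman constants be computed, or estimated with a guarantee? And is the homogeneous constant really easier than the other two?

\medskip

We answer both questions for all classes of systems defined by the signs in their rows. A row has {\em type} $(p,q)$ if it has $p$ positive and $q$ negative entries. A {\em sign class} is a nonempty set $\Gamma$ of types such that $(p,q)\in\Gamma$ implies $(p',q')\in\Gamma$ for all $p'\le p$ and $q'\le q$. A {\em $\Gamma$-matrix} is a matrix all of whose rows have type in $\Gamma$. The relevant sign classes turn out to be
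\begin{gather*}
\Pack:=\{(p,0):p\ge0\}\cup\{(0,1)\},\qquad \Cov:=\{(0,q):q\ge0\}\cup\{(1,0)\},\\
\Two:=\{(p,q):p+q\le2\},\qquad \Pack^+:=\Pack\cup\{(1,1)\},\qquad \Cov^+:=\Cov\cup\{(1,1)\}.
\end{gather*}
The classes $\Pack$ and $\Cov$ describe packing and covering systems with bounds on the variables. The class $\Two$ describes systems with two variables per inequality. These include isotonic and difference constraints, the Bellman inequalities of deterministic decision processes, and the dual constraints of generalized flow problems; see~\cite{DaduKNOV24}. The classes $\Pack^+$ and $\Cov^+$ add precedence constraints $x_i\le\alpha x_j+\beta$, with $\alpha>0$, to packing and covering systems.

Inputs to algorithms are rational, and $L$ denotes their binary length. To {\em approximate $H$ within a factor $\rho$} means to return a number in $[H,\rho H]$. We write ETH for the Exponential Time Hypothesis, and use it only through the following consequence~\cite{ImpaPZ01}: $3$-colorability of graphs with $N$ vertices cannot be decided in time $2^{o(N)}$.

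\begin{theorem}\label{main.thm}
Fix a sign class $\Gamma$ and a positive integer $\kappa$, and let $\rho:=2^{(m+n)^\kappa}$. The following hold for $\Gamma$-matrices $A$ and vectors $b$ with $P_A(b)\neq\emptyset$.
\begin{itemize}
\item[(a)] Suppose $\Gamma\subseteq\Pack$ or $\Gamma\subseteq\Cov$. Then in polynomial time one can compute $H(A)$, and approximate $H(A,b)$ and $H_0(A)$ within a factor $2n$. If $\Gamma$ is finite, all three can be computed exactly in polynomial time.
\item[(b)] Suppose $\Gamma$ is finite, is not covered by (a), and is contained in $\Two$, $\Pack^+$, or $\Cov^+$. Then:
\begin{itemize}
\item $H_0(A)$ can be computed exactly in polynomial time;
\item $H(A,b)$ can be computed exactly in time $L^{O(\log L)}$, and under ETH it cannot be approximated within a factor $\rho$ in time $L^{o(\log L)}$;
\item approximating $H(A)$ within a factor $\rho$ is NP-hard.
\end{itemize}
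\item[(c)] For every other $\Gamma$, approximating any one of $H_0(A)$, $H(A,b)$, $H(A)$ within a factor $\rho$ is NP-hard.
\end{itemize}
\end{theorem}

Thus, under ETH, homogeneity removes a complexity barrier precisely in case (b). There the three constants have three different complexities, and the local constant is neither polynomial-time computable nor NP-hard. With three variables per inequality the advantage of homogeneity is gone.

The exact computations in Theorem~\ref{main.thm} use the $\ell_\infty$ norms. Passing to $\ell_p$ in $\R^n$ and $\ell_q$ in $\R^m$ multiplies each constant by a number between $m^{-1/q}$ and $n^{1/p}$. Hence the same classification holds for these norms, with polynomial-factor approximation on the positive side. In particular, in case (b) we obtain $H_0(A)$ within a factor $\sqrt n$ for the norms used in the procedure of~\cite{Pena23}. Our hard instances have entries whose bit length grows polynomially with the size of the instance. Classes defined by conditions on columns, such as flow polyhedra, are not addressed.

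\medskip

The proof has three parts.

First, we show that $H(A,b)$ is the largest of the values of certain linear programs, one for each vector in a {\em test set} (Proposition~\ref{prop.test}). In case (b) we construct a test set of polynomial size when $b=0$, and of quasi-polynomial size in general (Propositions~\ref{prop.pieces} and~\ref{prop.sets}).

Second, we show that homogenization preserves Hoffman constants once the new variables are suitably scaled (Proposition~\ref{prop.homog}). An example in~\cite{Pena23} shows that this fails without scaling. The scaled version transfers hardness from $H(A)$ to $H_0(A)$ at the cost of one more variable per inequality.

Third, we prove the quasi-polynomial lower bound for $H(A,b)$ (Theorem~\ref{thm.local}). We encode $3$-colorability as the question of whether one parametric shortest path function ever drops below another. We then build a system that is ill-conditioned exactly when it does.

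\medskip

Several ingredients come from earlier work. Proposition~\ref{prop.test} is a duality argument related to the characterizations in~\cite{AzeC02,CamaCP22,PenaVZ21}. The path structure of two-variable systems goes back to Shostak~\cite{Shos81}, and the doubling argument in Proposition~\ref{prop.pieces} to Nelson~\cite{Nels78} and Gusfield~\cite{Gusf80}. Proposition~\ref{prop.global} follows the idea of perturbing a singular submatrix used by Khachiyan~\cite{Khac95} and Tun\c{c}el~\cite{Tunc99}. The recursion in Proposition~\ref{prop.digits} is modeled on the networks with many breakpoints of Carstensen~\cite{Cars83} and Mulmuley and Shah~\cite{MulmS01}. A link between such networks and compositions of affine maps appears in~\cite{FoscHS14}. The form of Theorem~\ref{main.thm} follows Schaefer's classification of Boolean constraints~\cite{Scha78}, and the classes in (b) parallel the decomposable constraint classes of~\cite{JeavCC98}. Recent work gives explicit Hoffman bounds for particular structured systems~\cite{ChauMY26}, and hardness results for the related Lipschitz constants of parametric quadratic programs~\cite{LiLY26}. We know of no earlier separation between the complexities of the three Hoffman constants.

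\medskip

We will use three simple invariances without further comment. The constant $H(A,b)$ does not change if $b$ is multiplied by a positive number, if a vector $Ax$ is added to $b$, or if some columns of $A$ are negated. Negating all columns exchanges $\Pack$ with $\Cov$ and $\Pack^+$ with $\Cov^+$, so we only treat $\Pack$ and $\Pack^+$. We also discard zero rows.

\section{Formulas for Hoffman constants in the tractable cases}\label{sec.upper}

Throughout this section $P:=P_A(b)$ is nonempty.

\subsection{Test sets}

For $v\in A\transp\R^m_+$ let
\begin{align}
\sigma(v)&:=\max\{v\transp x:x\in P\}=\min\{b\transp y:A\transp y=v,\ y\ge0\},\label{eq.sigma}\\
\gamma(v)&:=\min\{\1\transp y:A\transp y=v,\ y\ge0,\ b\transp y=\sigma(v)\}.\label{eq.gamma}
\end{align}
The feasible set in~\eqref{eq.gamma} is a face of $\{y\ge0:A\transp y=v\}$, so the minimum is attained at a vertex of the latter polyhedron.

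A {\em cube} is a set $\{x:\|x-u\|\le d\}$ with $d\ge0$. Call $V\subseteq\R^n$ a {\em test set} for $P$ if for every cube $B$ disjoint from $P$ there exists $v\in V$ with
\begin{equation}\label{eq.separate}
\sup_{x\in P}v\transp x<\min_{x\in B}v\transp x.
\end{equation}
Any $v$ that satisfies~\eqref{eq.separate} is nonzero and belongs to $A\transp\R^m_+$. By the separation theorem, $\R^n$ is a test set.

\begin{proposition}\label{prop.test}
Suppose $V$ is a test set for $P$. Then, with the convention $\sup\emptyset=0$,
\begin{equation}\label{eq.formula}
H(A,b)=\sup\left\{\frac{\gamma(v)}{\|v\|_1}:v\in V\cap A\transp\R^m_+,\ v\ne0\right\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $v\in A\transp\R^m_+$ be nonzero. The polyhedron $\{y\ge0:A\transp y=v\}$ has finitely many vertices. Hence for small $t>0$
\[
\max\{v\transp x:Ax\le b+t\1\}=\min\{(b+t\1)\transp y:A\transp y=v,\ y\ge0\}=\sigma(v)+t\gamma(v).
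\]
A maximizer $u$ has residual at most $t$, and $\dist(u,P)\ge(v\transp u-\sigma(v))/\|v\|_1=t\gamma(v)/\|v\|_1$. Thus $H(A,b)\ge\gamma(v)/\|v\|_1$.

Conversely, let $u\notin P$ have residual $r$, and let $0\le d<\dist(u,P)$. By~\eqref{eq.separate}, some $v\in V$ satisfies $\sigma(v)<v\transp u-d\|v\|_1$. If $y$ attains the minimum in~\eqref{eq.gamma}, then
\[
d\|v\|_1<v\transp u-\sigma(v)=y\transp(Au-b)\le\gamma(v)\,r.
\]
Letting $d$ increase to $\dist(u,P)$ gives the reverse inequality in~\eqref{eq.formula}.
\end{proof}

\subsection{Small test sets for $\Two$ and $\Pack^+$}\label{sec.two}

Let $Q\ne\emptyset$ be defined by at most $m$ inequalities, each with at most two variables. Call the $2n$ vectors $\pm e_1,\dots,\pm e_n$ {\em literals}. After positive scaling, an inequality with exactly two variables can be written in two ways as
\[
\ell\transp x\le\phi({\ell'}\transp x),
\]
where $\ell,\ell'$ are literals and $\phi$ is affine with positive slope. For each of the two ways, draw an arc from $\ell'$ to $\ell$ labeled $\phi$. The {\em map} of a walk is the composition of its labels. The map of the empty walk is the identity.

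Let $f^{(j)}_{\ell',\ell}$ be the pointwise minimum of the maps of all walks from $\ell'$ to $\ell$ with at most $2^j$ arcs, or $+\infty$ if there is no such walk. When finite, this function is increasing, concave, and piecewise affine. Put $f_{\ell',\ell}:=f^{(\lceil\log_2n\rceil)}_{\ell',\ell}$. Then
\begin{equation}\label{eq.valid}
\ell\transp x\le f_{\ell',\ell}({\ell'}\transp x)\quad\text{for all }x\in Q.
\end{equation}
Let $\pi$ be the largest number of affine pieces of any $f_{\ell',\ell}$.

\begin{proposition}\label{prop.pieces}
We have $\pi\le m(4n)^{\lceil\log_2n\rceil}$. If the inequalities are homogeneous then $\pi\le2$.
\end{proposition}

\begin{proof}
Each $f^{(0)}_{\ell',\ell}$ has at most $m$ pieces. Since all maps are increasing,
\begin{equation}\label{eq.double}
f^{(j+1)}_{\ell',\ell}=\min_{\ell''}\ f^{(j)}_{\ell'',\ell}\circ f^{(j)}_{\ell',\ell''}.
\end{equation}
A composition of two increasing piecewise affine functions has at most as many pieces as the two have together. The same is true of a minimum of concave functions, because a line contributes at most one piece to a lower envelope of lines. So each use of~\eqref{eq.double} multiplies the bound by at most $4n$. In the homogeneous case all maps are linear, and a minimum of linear functions on $\R$ has at most two pieces.
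\end{proof}

A {\em bound} is an inequality $\ell\transp x\le t$ where $\ell$ is a literal.

\begin{proposition}\label{prop.two}
Suppose finitely many bounds have no common solution in $Q$. Then either one of them has no solution in $Q$, or two of them have the following property. In whichever order they are written as ${\ell'}\transp x\le t'$ and $\ell\transp x\ge t$, we have $f_{\ell',\ell}(t')<t$.
\end{proposition}

\begin{proof}
Choose a minimal infeasible subsystem of the bounds and the inequalities defining $Q$. Suppose it has $N$ inequalities and involves $n'$ variables. Helly's theorem gives $N\le n'+1$. Each of the $n'$ variables occurs with both signs, since otherwise the inequalities that contain it could be dropped without restoring feasibility.

The subsystem contains at least one of the given bounds, because $Q\ne\emptyset$. If it contains only one, the first alternative holds. Otherwise the number of its nonzero coefficients is at least $2n'$ and at most $2N-2\le2n'$. Equality holds throughout. So there are exactly two bounds, every other inequality has two variables, and every variable occurs exactly twice, with opposite signs.

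By minimality, the subsystem does not split into parts with disjoint sets of variables. It is therefore a chain of $N-2\le n-1$ two-variable inequalities joining the two bounds. Read from either end, the chain is a walk from $\ell'$ to $\ell$. Let $\phi$ be its map. If $\phi(t')\ge t$, we could solve the subsystem by setting ${\ell'}\transp x=t'$ and making each inequality of the chain tight. Hence $f_{\ell',\ell}(t')\le\phi(t')<t$.
\end{proof}

Define
\begin{align*}
V_Q&:=\{\pm e_1,\dots,\pm e_n\}\cup\{\ell-\alpha\ell':\ell,\ell'\text{ literals},\ \alpha\text{ the slope of a piece of }f_{\ell',\ell}\},\\
W_j&:=\{0\}\cup\{\alpha e_i:1\le i\le n,\ \alpha\text{ the slope of a piece of }f_{-e_i,-e_j}\}.
\end{align*}

\begin{proposition}\label{prop.sets}
\begin{itemize}
\item[(i)] The set $V_Q$ is a test set for $Q$, and $|V_Q|\le2n+4n^2\pi$.
\item[(ii)] Suppose $A$ is a $\Pack^+$-matrix with at most $k$ nonzero entries per row. Let $Q$ be defined by those inequalities of $Ax\le b$ that have a negative coefficient. Then
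\begin{equation}\label{eq.V}
V:=V_Q\cup\Big\{\sum_{j\in\supp(a)}a_jw_j:\ a\text{ a nonnegative row of }A,\ w_j\in W_j\Big\}
\end{equation}
is a test set for $P$, and $|V|\le|V_Q|+m(1+n\pi)^k$.
\end{itemize}
\end{proposition}

\begin{proof}
The size bounds follow from the definitions.

(i) Apply Proposition~\ref{prop.two} to the $2n$ bounds that define a cube $B$ disjoint from $Q$. In the first alternative a literal separates $B$ from $Q$. In the second, let $\xi\mapsto\alpha\xi+\beta$ be a piece of $f_{\ell',\ell}$ that is active at $t'$, and let $v:=\ell-\alpha\ell'$. Then $v\transp x\le\beta$ on $Q$ by~\eqref{eq.valid} and concavity, whereas $v\transp x\ge t-\alpha t'>\beta$ on $B$.

(ii) Let $B$ be a cube disjoint from $P$, and let $l$ be its componentwise least point. If $B\cap Q=\emptyset$ then (i) applies, since $P\subseteq Q$. Otherwise $B\cap Q$ is nonempty and compact. It is closed under componentwise minima, because the rows defining $Q$ have types $(1,1)$ and $(0,1)$. So it has a least element $z$. As $z\notin P$, some inequality $a\transp x\le\beta$ of the system with $a\ge0$ is violated by $z$.

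We claim that for each $j$ there exists $w_j\in W_j$ such that
\begin{equation}\label{eq.claim}
x_j\ge z_j+w_j\transp(x-l)\quad\text{for all }x\in Q.
\end{equation}
Take $\tau<z_j$ and apply Proposition~\ref{prop.two} to the bounds of $B$ together with $x_j\le\tau$. Since $B\cap Q\ne\emptyset$, the last bound is among the one or two that are singled out. A walk that ends at $-e_j$ starts at some $-e_i$, because rows of type $(1,1)$ only give arcs between literals of the same sign. Hence either $\inf_{x\in Q}x_j>\tau$, or $f_{-e_i,-e_j}(-l_i)<-\tau$ for some $i$.

Now let $\tau$ increase to $z_j$. We find that either $\inf_{x\in Q}x_j\ge z_j$, or $f_{-e_i,-e_j}(-l_i)\le-z_j$ for some $i$. In the first case~\eqref{eq.claim} holds with $w_j=0$. In the second case, let $\alpha$ be the slope of a piece that is active at $-l_i$. Then~\eqref{eq.valid} gives $-x_j\le-z_j-\alpha(x_i-l_i)$ on $Q$, which is~\eqref{eq.claim} with $w_j=\alpha e_i$.

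Put $v:=\sum_ja_jw_j\ge0$. By~\eqref{eq.claim}, every $x\in P$ satisfies $\beta\ge a\transp x\ge a\transp z+v\transp(x-l)$. Therefore
\[
\sup_{x\in P}v\transp x\le v\transp l-(a\transp z-\beta)<v\transp l=\min_{x\in B}v\transp x.\qedhere
\]
\end{proof}

\subsection{Packing systems with rows of any length}

Suppose $A$ is a $\Pack$-matrix. The system then consists of {\em packing rows} $a_i\transp x\le b_i$ with $a_i\ge0$, and {\em floor rows} $-cx_j\le\beta$ with $c>0$. Let $J$ be the set of indices $j$ such that $x_j$ has a floor row.

For $j\in J$, let $\underline c_j$ be the smallest coefficient $c$ among the floor rows of $x_j$. For a packing row $a$ and a nonempty set $S$ with $\supp(a)\setminus J\subseteq S\subseteq\supp(a)$, let
\[
h(a,S):=\frac{1+\sum_{j\in\supp(a)\setminus S}a_j/\underline c_j}{\sum_{j\in S}a_j}.
\]

\begin{proposition}\label{prop.pack.global}
$H(A)$ is the largest of the numbers $1/\underline c_j$ and $h(a,S)$.
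\end{proposition}

\begin{proof}
Let $\bar H$ be the largest of these numbers. Given $a$ and $S$, select the row $a$ and, for each $j\in\supp(a)\setminus S$, a floor row of $x_j$ with coefficient $\underline c_j$. The selected rows are linearly independent. Let $b$ be $0$ on these rows and $1$ on all others, and let $v:=\sum_{j\in S}a_je_j$. Then $\sigma(v)=0$, and~\eqref{eq.gamma} has a single feasible point, which gives $\gamma(v)/\|v\|_1=h(a,S)$. Selecting one floor row and $v=-e_j$ gives $1/\underline c_j$ in the same way. Thus $H(A)\ge\bar H$ by Proposition~\ref{prop.test}.

Conversely, let $b$ be any feasible right-hand side and let $u$ have residual $r$. Let $\mu_j$ be the largest lower bound imposed on $x_j$ by a floor row, with $\mu_j:=-\infty$ for $j\notin J$. Then $\mu_j-u_j\le r/\underline c_j$ for $j\in J$. So $x:=\max\{u-\bar Hr\1,\mu\}$ satisfies all floor rows and $\|x-u\|\le\bar Hr$.

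Consider a packing row $a\transp x\le\beta$ and let $S:=\{j\in\supp(a):x_j>\mu_j\}$. If $S=\emptyset$, the row holds at $x$ because $P\ne\emptyset$. Otherwise
\[
a\transp x-\beta\le r+\sum_{j\in\supp(a)\setminus S}\frac{a_jr}{\underline c_j}-\bar Hr\sum_{j\in S}a_j\le0.
\]
Hence $x\in P$.
\end{proof}

Since $h(a,S)$ increases when $S$ shrinks, only minimal sets $S$ matter. These are $\supp(a)\setminus J$ if this set is nonempty, and singletons otherwise. So $H(A)$ is the largest of $O(mn)$ explicit numbers.

\medskip

We turn to $H(A,b)$. Translate $P$ so that the floor rows define $X:=\{x:x_j\ge0\text{ for }j\in J\}$. Let $c_j$ be the largest coefficient among the floor rows of $x_j$ with right-hand side $0$. The other floor rows have positive right-hand sides. For each packing row $i$ put
\[
\omega_i:=1+\sum_{j\in J}a_{ij}/c_j,\qquad g_i(x):=(a_i\transp x-b_i)/\omega_i,
\]
and let $g:=\max_ig_i$. Call $\theta>0$ {\em critical} if there are a packing row $i$ and a point $x\in X$ such that $\theta$ is an entry of $a_i/\omega_i$ and
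\begin{equation}\label{eq.critical}
g_i(x)=g(x)>0,\qquad a_{ij}/\omega_i>\theta\ \Rightarrow\ j\in J\text{ and }x_j=0.
\end{equation}
Let $\Theta$ be the least critical number. It exists whenever there is a packing row: take $x=t\1$ with $t$ large, a row $i$ attaining $g(x)$, and its largest entry. Put $\Theta:=\infty$ if there is no packing row. Finally, let $h_0:=\max_{j\in J}1/c_j$, with $h_0:=0$ if $J=\emptyset$.

\begin{proposition}\label{prop.pack.local}
$H(A,b)\le\max\{h_0,1/\Theta\}\le2n\,H(A,b)$.
\end{proposition}

\begin{proof}
Let $\Pi$ denote the map that replaces $x_j$ by $\max\{x_j,0\}$ for each $j\in J$. Let $u$ have residual $r>0$. Then $u_j\ge-r/c_j$ for $j\in J$, so $g_i(\Pi u)\le r$ for every packing row $i$. The point $x:=\Pi(\Pi u-(r/\Theta)\1)$ lies in $X$ and is within $\max\{h_0,1/\Theta\}\,r$ of $u$. For the first inequality it suffices to show that $x\in P$.

If not, pick $i$ with $g_i(x)=g(x)>0$ and let $S:=\{j:j\notin J\text{ or }x_j>0\}$. For $j\in S$ we have
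\[
0<g_i(x)\le r-\frac r\Theta\cdot\frac{a_{ij}}{\omega_i},
\]
so $a_{ij}/\omega_i<\Theta$. Moreover $a_{ij}>0$ for some $j\in S$, since otherwise $x$ would minimize $g_i$ over $X$ and $P$ would be empty. Thus $\max_{j\in S}a_{ij}/\omega_i$ is a critical number smaller than $\Theta$, a contradiction.

For the second inequality, take a point of $P$ and an index $j\in J$, and replace the $j$-th coordinate by $-r/c_j$. For small $r>0$ the new point has residual $r$. Hence $H(A,b)\ge h_0$.

Next suppose $\Theta<\infty$, and let $i,x$ satisfy~\eqref{eq.critical} with $\theta=\Theta$. For $x'\in P$,
\[
g(x)\le a_i\transp(x-x')/\omega_i\le n\Theta\,\|x-x'\|,
\]
because the coordinates with $a_{ij}/\omega_i>\Theta$ contribute nonpositive terms. Move $x$ along the segment toward a nearest point of $P$. By convexity of $g$, for every small $r>0$ we obtain a point $\tilde x\in X$ with $g(\tilde x)\le r$ and $\dist(\tilde x,P)\ge r/(n\Theta)$.

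Let $u:=\tilde x-r\sum_{j\in J}e_j/c_j$. Each packing row $i'$ is violated at $u$ by at most $\omega_{i'}r-(\omega_{i'}-1)r=r$. For small $r$, each floor row is also violated by at most $r$. Hence $H(A,b)\ge1/(n\Theta)-h_0$. Adding the two lower bounds gives $2H(A,b)\ge1/(n\Theta)$.
\end{proof}

For fixed $i$ and $\theta$, one linear program decides whether~\eqref{eq.critical} has a solution in $X$. So $\Theta$ can be found by solving at most $mn$ linear programs.

\section{Hardness in the remaining cases}\label{sec.lower}

Call a matrix {\em bipartite} if all its rows have type $(1,1)$, and its columns can be split into two sets so that each row has one nonzero entry in each set. Negating one of the two sets produces a matrix with rows of types $(2,0)$ and $(0,2)$. A sign class that is not covered by Theorem~\ref{main.thm}(a) contains either $(1,1)$, or both $(2,0)$ and $(0,2)$. Hence a lower bound for bipartite matrices applies to every such class. Throughout this section, $\rho=2^{(m+n)^\kappa}$ with $\kappa$ fixed.

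\subsection{The global constant}

\begin{proposition}\label{prop.global}
Approximating $H(A)$ within a factor $\rho$ is NP-hard for bipartite matrices.
\end{proposition}

\begin{proof}
We reduce from {\sc Subset Product}, which is NP-complete~\cite[Problem SP14]{GareJ79}. The input consists of positive integers $a_0,a_1,\dots,a_N$, and the question is whether $\prod_{i\in S}a_i=a_0$ for some $S\subseteq\{1,\dots,N\}$. For $0<\delta\le1/2$, let $A$ be the matrix whose rows are the linear forms
\begin{equation}\label{eq.necklace}
x_i-z_{ie},\quad z_{ie}-a_i^{\,e}\,x_{i-1}\quad(1\le i\le N,\ e\in\{0,1\}),\qquad(a_0+\delta)x_0-z_0,\quad z_0-x_N.
\end{equation}
This matrix is bipartite, with the $x$-variables on one side and the $z$-variables on the other.

Suppose $S$ is a solution. Let $e(i):=1$ for $i\in S$ and $e(i):=0$ otherwise. Let $b$ be $1$ on the rows $x_i-z_{ie}$ with $e\ne e(i)$, and $0$ on all other rows. Every point of $P_A(b)$ satisfies $(a_0+\delta)x_0\le x_N\le a_0x_0$, and hence $x_0\le0$. Now set
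\[
x_0:=\theta,\qquad z_{ie}:=a_i^{\,e}\,x_{i-1},\qquad x_i:=z_{i\,e(i)},\qquad z_0:=x_N.
\]
For small $\theta>0$ this point has residual $\delta\theta$, and its distance to $P_A(b)$ is at least $\theta$. Thus $H(A)\ge H(A,b)\ge1/\delta$.

Suppose there is no solution. We claim that every nonzero minor of $A$ has absolute value at least $1/2$. Expand the minor repeatedly along rows or columns with a single nonzero entry. Each such entry has absolute value at least $1$. What remains has exactly two nonzero entries in each row and column. Its determinant is therefore, up to sign, a product over disjoint cycles in the graph whose nodes are the variables and whose edges are the rows. A cycle that avoids $z_0$ contributes a nonzero integer. At most one cycle passes through $z_0$, and it contributes $\pm(a_0+\delta-\prod_{i\in S}a_i)$ for some $S$. This proves the claim.

Let $\bar a:=2+\max_ia_i$, which bounds the $\ell_1$ norm of each row. By Cramer's rule, the inverse of any nonsingular square submatrix of $A$ has entries at most $2\bar a^{\,n}$ in absolute value. So every vertex $y$ of $\{y\ge0:A\transp y=v\}$ satisfies $\1\transp y\le2n\bar a^{\,n}\|v\|_1$. Proposition~\ref{prop.test} now gives $H(A)\le U:=2n\bar a^{\,n}$.

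The number $U$ does not depend on $\delta$. Taking $\delta=1/(2\rho U)$, which has polynomial length, completes the reduction.
\end{proof}

\subsection{The homogeneous constant}

Let $M\in\R^{m\times l}$ be a matrix each of whose columns is a feasible right-hand side for $A$, and let $\|M\|$ be its operator norm. For $\epsilon>0$ define
\[
H_M:=\sup_{s\ge0}H(A,Ms),\qquad\hat A:=\matr{A&-\epsilon M\\0&-I}.
\]

\begin{proposition}\label{prop.homog}
\[
\frac{H_M}{1+\epsilon\|M\|H_M}\le H_0(\hat A)\le\max\{1,(1+\epsilon\|M\|)H_M\}.
\]
\end{proposition}

\begin{proof}
Let $\hat P:=P_{\hat A}(0)$, and suppose $(u,s)$ has residual $r$ for this cone. Then $\|s^+-s\|\le r$. Also $u$ has residual at most $(1+\epsilon\|M\|)r$ for the feasible system $Ax\le\epsilon Ms^+$. So this system has a solution $x$ within $(1+\epsilon\|M\|)H_Mr$ of $u$. Since $(x,s^+)\in\hat P$, the upper bound follows.

For the lower bound, let $b=Ms$ with $s\ge0$, and let $u$ have residual $r$ for $Ax\le b$. Then $(u,s/\epsilon)$ has residual $r$ for $\hat P$, so some $(x,s')\in\hat P$ is within $d:=H_0(\hat A)\,r$ of it. We have $Ax\le\epsilon Ms'\le b+\epsilon\|M\|d\,\1$. Therefore
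\[
\dist(u,P_A(b))\le d+\dist(x,P_A(b))\le(1+\epsilon\|M\|H_M)\,H_0(\hat A)\,r.
\]
Taking the supremum over $u$ and $s$ gives $H_M\le(1+\epsilon\|M\|H_M)H_0(\hat A)$.
\end{proof}

For $M=I$ we have $H_M=H(A)$. For $M=b$ we have $H_M=\max\{H(A,b),H_0(A)\}$, and $\hat A$ is the homogenization considered in~\cite{Pena23} with $b$ replaced by $\epsilon b$. In both cases $H_0(\hat A)\to H_M$ as $\epsilon\to0$, provided $A$ is scaled so that $H_M\ge1$.

\begin{proposition}\label{prop.hard.homog}
Approximating $H_0(A)$ within a factor $\rho$ is NP-hard for $\Gamma$-matrices in each of the following cases: (i) $(1,2)\in\Gamma$; (ii) $(3,0),(0,2)\in\Gamma$; (iii) $\Pack^+\subseteq\Gamma$.
\end{proposition}

\begin{proof}
(i) Let $A$ be the matrix~\eqref{eq.necklace}. Let $M$ consist of the columns of the identity matrix indexed by the rows $x_i-z_{ie}$, and take $\epsilon=\delta$. The rows of $\hat A$ have types $(1,2)$, $(1,1)$, and $(0,1)$.

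The vector $b$ in the proof of Proposition~\ref{prop.global} has the form $Ms$ with $s\ge0$. So Proposition~\ref{prop.homog} gives $H_0(\hat A)\ge1/(2\delta)$ if the {\sc Subset Product} instance is solvable, and $H_0(\hat A)\le2U$ otherwise. Take $\delta=1/(5\rho U)$, where $\rho$ refers to the dimensions of $\hat A$.

(ii) In the matrix $\hat A$ just constructed, negate all columns except those of the $x$-variables. The rows now have types $(3,0)$, $(2,0)$, $(1,0)$, and $(0,2)$.

(iii) Take a formula in conjunctive normal form with $N\ge2$ nonempty clauses. Introduce a variable $x_p$ for each Boolean literal $p$, a variable $z_C$ for each clause $C$, and a variable $t$. For $0<\delta\le1$ consider the $\Pack^+$-system
\[
x_p\ge0,\qquad x_p+x_{\neg p}+t\le0,\qquad\delta x_p\le z_C\ \ (p\in C),\qquad\sum_Cz_C+\delta(N-1)t\le0.
\]
Put $\mu_C(x):=\max_{p\in C}x_p$ and $\Phi(x,t):=\sum_C\mu_C(x)+(N-1)t$. The function $\Phi$ is $2N$-Lipschitz, and $\Phi\le0$ at every solution.

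Suppose the formula is satisfiable. Let $x$ be the indicator vector of the true literals of a satisfying assignment, and let $t=-1$ and $z=\delta\1$. This point has residual $\delta$, and $\Phi=1$ there. Hence $H_0\ge1/(2N\delta)$.

Suppose the formula is unsatisfiable, and let $(x,t,z)$ have residual $r$. Replace $x$ by $x^+$ and $t$ by $t-3r$. The first two families of inequalities now hold. For fixed $t$ they define a product of triangles, whose vertices are $|t|$ times the indicator vectors of partial assignments. By convexity, $\sum_C\mu_C(x)\le(N-1)|t|$, that is, $\Phi(x,t)\le0$.

Next raise each $z_C$ to $\max\{z_C,\delta\mu_C(x)\}$, which changes it by at most $2r$. Only the last inequality can now fail, and it fails by at most $(2N+1)r$. Lower each $z_C$ by $(2N+1)r$, stopping at $\delta\mu_C(x)$ if that value is reached first. Either some $z_C$ drops by the full amount, or $z_C=\delta\mu_C(x)$ for all $C$. In both cases the last inequality holds. Thus $H_0\le2N+1$, and $\delta=1/(6N^2\rho)$ completes the reduction.
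\end{proof}

\subsection{The local constant}\label{sec.local}

A {\em network} is an acyclic digraph with a source and a sink, in which every node lies on a source-sink path and every arc has a length that is an affine function of a parameter $\lambda\in\R$. Its {\em value} at $\lambda$ is the length of a shortest source-sink path. Connecting networks in series adds their values. Connecting them in parallel takes the minimum.

We first build a network of size $2^{O(k)}$ whose shortest path spells out $k$ digits of $\lambda$ in base $3^k$. A node cannot store all these digits, so it stores only a running sum. Products of digits are recovered by computing the earlier digits twice and comparing the running sums.

Fix $k\ge2$ and put
\[
D:=3^k,\qquad w_j:=D^{k-j},\qquad T:=2^kD,\qquad K:=24\,TD^k,\qquad Z:=\{0,1,\dots,D^k-1\}.
\]
For $0\le j\le k$, a {\em word of level $j$} is a sequence $s\in\{0,\dots,D-1\}^{2^j-1}$. Write $|s|$ for the sum of its letters. For such a word and an integer $c$, let
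\[
\val(s):=\sum_{i=1}^jw_i\,s_{2^{i-1}},\qquad R(c,s):=\sum_{i=1}^jw_i\,s_{2^{i-1}}\Big(c+\sum_{t<2^{i-1}}s_t\Big).
\]
Note that $\val(s)\in Z$ and $R(c',s)-R(c,s)=(c'-c)\val(s)$.

Define costs $C_j(c,s)$, which also depend on $\lambda$, starting from $C_0:=0$. For $j\ge1$, write a word of level $j$ as $s=(s',a,s'')$, where $a$ is the middle letter and $s',s''$ have level $j-1$. Put $c'':=c+|s'|+a$ and
\begin{align}
E_j(c,s)&:=w_j\,a(a+1)-(1+2\lambda)\,a+2R(c'',s'')-2R(c,s'),\label{eq.E}\\
C_j(c,s)&:=K\big(C_{j-1}(c,s')+C_{j-1}(c'',s'')\big)+E_j(c,s).\label{eq.C}
\end{align}
For $\Lambda=\sum_{j=1}^kw_jd_j\in Z$ with digits $d_j\in\{0,\dots,D-1\}$, define the {\em canonical words} by letting $\zeta^0$ be empty and $\zeta^j:=(\zeta^{j-1},d_j,\zeta^{j-1})$. For $i\le j$, the letter of $\zeta^j$ in position $2^{i-1}$ is $d_i$.

\begin{proposition}\label{prop.digits}
Suppose $\Lambda\in Z$ and $|\lambda-\Lambda|\le1/4$. For each $j=0,\dots,k$ there is a number $\mu_j$ such that, for all integers $0\le c\le T-(2^j-1)D$,
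\[
C_j(c,\zeta^j)=\mu_j\qquad\text{and}\qquad C_j(c,s)\ge\mu_j+\tfrac12\ \text{ for every word $s\ne\zeta^j$ of level $j$}.
\]
\end{proposition}

\begin{proof}
We use induction on $j$. The case $j=0$ is trivial. Let $j\ge1$. Both $c$ and $c''\le c+2^{j-1}D$ are in the range allowed at level $j-1$. All running sums lie in $[0,T]$, so both values of $R$ in~\eqref{eq.E} lie in $[0,TD^k]$. Consequently
\begin{equation}\label{eq.Ebound}
|E_j(c,s)|\le D^{k+1}+2D^{k+1}+2TD^k\le5TD^k.
\end{equation}

First suppose $s'=s''=\zeta^{j-1}$, and put $\nu:=\val(\zeta^{j-1})=\sum_{i<j}w_id_i$. Then $R(c'',s'')-R(c,s')=(|\zeta^{j-1}|+a)\nu$, and so
\[
C_j(c,s)=2K\mu_{j-1}+2|\zeta^{j-1}|\nu+\psi(a),\qquad\psi(a):=w_j\,a(a+1)+(2\nu-1-2\lambda)\,a.
\]
This expression does not depend on $c$. Let $\mu_j$ be its value at $a=d_j$. We have
\[
\psi(a)-\psi(a-1)=2(\nu+w_ja-\lambda)-1.
\]
If $a\le d_j$ then $\nu+w_ja\le\Lambda$, and this difference is at most $-1/2$. If $a>d_j$ then $\nu+w_ja\ge\Lambda+1$, and it is at least $1/2$. Hence $C_j(c,s)\ge\mu_j+1/2$ whenever $a\ne d_j$.

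Now suppose $s'$ or $s''$ differs from $\zeta^{j-1}$. The induction hypothesis and~\eqref{eq.Ebound} give
\[
C_j(c,s)-\mu_j\ge K/2-10TD^k\ge1/2.\qedhere
\]
\end{proof}

For words of level $k$, let $C(s,\lambda):=K\,C_k(0,s)$ and $C^*(\lambda):=\min_sC(s,\lambda)$. Unfolding~\eqref{eq.C} writes $C(s,\lambda)$ as a sum over the positions $t$. The term for position $t$ depends on $s$ only through $s_t$ and $s_1+\dots+s_{t-1}$. It is affine in $\lambda$, with integer coefficients of $O(k^3)$ bits.

Hence $C^*$ is the value of a network with $2^{O(k)}$ arcs whose source-sink paths correspond to the words of level $k$. Its nodes are the pairs $(t,c)$ reachable from the source $(1,0)$. Choosing $s_t=a$ means using the arc from $(t,c)$ to $(t+1,c+a)$. The nodes with $t=2^k$ are joined to the sink by arcs of length zero.

\begin{proposition}\label{prop.compare}
Let $\eta:=1/(24D^k)$. Given a graph with $k^2$ vertices, in time $2^{O(k)}$ one can either determine that it is not $3$-colorable, or construct networks $F$ and $G$ whose values $f$ and $g$ satisfy the following.
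\begin{itemize}
\item[(i)] If the graph is $3$-colorable, then $g(\lambda)-f(\lambda)\ge\eta(1+|\lambda|)$ for some $\lambda\in\R$.
\item[(ii)] If it is not, then $f(\lambda)-g(\lambda)\ge\eta(1+|\lambda|)$ for all $\lambda\in\R$.
\end{itemize}
\end{proposition}

\begin{proof}
Split the vertices into $k$ groups of size $k$, and identify the $3$-colorings of each group with the digits $0,\dots,D-1$. For $i<j$, let $S_{ij}$ be the set of pairs of digits that properly color the union of groups $i$ and $j$. If some $S_{ij}$ is empty, the graph is not $3$-colorable. Otherwise let $N:=\binom k2$ and
\begin{align*}
f(\lambda)&:=\sum_{i<j}\min\{C(s,\lambda):(s_{2^{i-1}},s_{2^{j-1}})\in S_{ij}\},\\
g(\lambda)&:=\min_s\big\{N\,C(s,\lambda)-|\lambda-\val(s)|\big\}+\tfrac18.
\end{align*}
Prescribing two letters of $s$ amounts to deleting arcs, along with any nodes that then lie on no source-sink path. So $f$ is the value of a network made of at most $ND^2$ such copies, connected in parallel and then in series. The function $g$ is the value of two copies in parallel, whose path lengths are $N\,C(s,\lambda)\pm(\lambda-\val(s))+1/8$.

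(i) Let the digits of $\lambda\in Z$ encode a proper coloring. By Proposition~\ref{prop.digits}, the canonical word minimizes $C(\cdot,\lambda)$, and every other word costs at least $K/2$ more. Since $|\lambda-\val(s)|<D^k<K/2$, the canonical word also attains the minimum that defines $g$. Hence $f(\lambda)=NC^*(\lambda)$ and $g(\lambda)=NC^*(\lambda)+1/8$. Finally, $1/8\ge\eta(1+|\lambda|)$.

(ii) For every $\lambda\in\R$,
\[
f(\lambda)\ge NC^*(\lambda),\qquad g(\lambda)\le NC^*(\lambda)-\dist(\lambda,Z)+\tfrac18.
\]
If $\dist(\lambda,Z)\le1/4$, then the canonical word is excluded from at least one term of $f$, so $f(\lambda)\ge NC^*(\lambda)+K/2$. Thus in all cases
\[
f(\lambda)-g(\lambda)\ge\max\left\{\tfrac18,\ \dist(\lambda,Z)-\tfrac18\right\}.
\]
The first term is at least $\eta(1+|\lambda|)$ when $|\lambda|\le2D^k$. The second is at least $|\lambda|/2-1/8\ge\eta(1+|\lambda|)$ when $|\lambda|>2D^k$.
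\end{proof}

We now place $G$ and a miniature copy of $F$ in parallel. A small violation inside the miniature copy is expensive to repair only if that copy is binding for some $\lambda$.

\begin{theorem}\label{thm.local}
Assume ETH. No algorithm running in time $L^{o(\log L)}$ can distinguish $H(A,b)\le6n$ from $H(A,b)>6n\rho$ for feasible systems $Ax\le b$ with $A$ bipartite.
\end{theorem}

\begin{proof}
Take a graph, add isolated vertices until it has $k^2$ of them, and apply Proposition~\ref{prop.compare}. Subdivide every arc of $F$ and $G$ into two arcs, one of which has length zero.

\medskip\noindent{\em From lengths to maps.}
Let $\alpha_e\lambda+\beta_e$ be the length of arc $e$. Put $\Omega:=1+\sum_e(|\alpha_e|+|\beta_e|)$, where the sum runs over both networks, and let
\[
\epsilon:=\frac{\eta}{8\Omega^2},\qquad\phi_e(\xi):=\xi+\epsilon(\alpha_e\xi+\beta_e).
\]
For a path $W$, let $\phi_W$ be the composition of the maps $\phi_e$ along $W$. Since $\epsilon\Omega\le1/2$, the slope of $\phi_W$ lies in $[1-\epsilon\Omega,\exp(\epsilon\Omega)]\subseteq[1/2,2]$.

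Start at $\lambda$ and apply the maps along $W$ one at a time. Each step multiplies $1+|\xi|$ by at most $1+\epsilon(|\alpha_e|+|\beta_e|)$. So every intermediate value $\xi$ satisfies $1+|\xi|\le2(1+|\lambda|)$, and hence $|\xi-\lambda|\le2\epsilon\Omega(1+|\lambda|)$. It follows that
\[
\Big|\phi_W(\lambda)-\lambda-\epsilon\sum_{e\in W}(\alpha_e\lambda+\beta_e)\Big|\le2\epsilon^2\Omega^2(1+|\lambda|)=\frac{\epsilon\eta}4(1+|\lambda|).
\]
Let $\hat f$ and $\hat g$ be the minima of $\phi_W$ over the source-sink paths of $F$ and of $G$. By Proposition~\ref{prop.compare}, $\hat f(\lambda)<\hat g(\lambda)$ for some $\lambda$ if the graph is $3$-colorable, and $\hat f>\hat g$ everywhere if it is not.

\medskip\noindent{\em The system.}
Let $o,t$ be the source and sink of $G$, and let $o',t'$ be those of $F$. Introduce a variable $x_v$ for each node of $G$ and a variable $z_v$ for each node of $F$. For $\delta>0$ put $\phi^\delta_W(\xi):=\delta\phi_W(\xi/\delta)$, which has the same slope as $\phi_W$. Let $Ax\le b$ denote the system
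\begin{equation}\label{eq.system}
\begin{array}{ll}
x_w\le\phi_e(x_v)&\text{for each arc $e=(v,w)$ of }G,\\[2pt]
z_w\le\phi^\delta_e(z_v)&\text{for each arc $e=(v,w)$ of }F,\\[2pt]
z_{o'}\le\delta x_o,\qquad\delta x_t\le z_{t'}.
\end{array}
\end{equation}
All rows have type $(1,1)$. The matrix is bipartite: one side consists of the original nodes of $G$ and the subdivision nodes of $F$. The system is feasible, because its inequalities form an acyclic digraph and can be satisfied in topological order. The dimensions $m,n$ do not depend on $\delta$, and we set $\delta:=1/(20n\rho)$.

\medskip\noindent{\em The colorable case.}
Choose $\lambda$ with $\theta:=\hat g(\lambda)-\hat f(\lambda)>0$. Set $x_o=\lambda$ and $z_{o'}=\delta\lambda$. In topological order, give every other variable the largest value allowed by the first two lines of~\eqref{eq.system}. Then $x_t=\hat g(\lambda)$ and $z_{t'}=\delta\hat f(\lambda)$, so the residual is $\delta\theta$.

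Every solution of~\eqref{eq.system} satisfies $x_t\le\hat f(x_o)$, and $\hat f$ is $2$-Lipschitz. Hence our point is at distance at least $\theta/3$ from the solution set. Thus $H(A,b)\ge1/(3\delta)>6n\rho$.

\medskip\noindent{\em The non-colorable case.}
Let $(x,z)$ have residual $r$. We repair it in three passes.

First, visit the nodes of $G$ in topological order. Lower each $x_w$ by the least amount $\Delta_w\ge0$ that makes the inequalities of its incoming arcs hold. Then $\Delta_o=0$, and for $w\ne o$
\[
\Delta_w\le\max_{e=(v,w)}\{r+(1+\epsilon\alpha_e)\Delta_v\}.
\]
Paths have at most $n$ nodes and their maps have slope at most $2$, so $\Delta_w\le2nr$. This pass does not increase the violation of the last two inequalities of~\eqref{eq.system}. From now on $x$ is fixed, and it satisfies
\begin{equation}\label{eq.room}
x_t\le\hat g(x_o)\le\hat f(x_o).
\end{equation}

Second, lower $z_{o'}$ by at most $r$ so that $z_{o'}\le\delta x_o$, and then treat $F$ in the same way as $G$. Each $z_w$ drops by at most $2nr$. Now only $\delta x_t\le z_{t'}$ can fail, and it fails by at most $(2n+1)r$.

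Third, for each node $v$ of $F$ let
\[
\underline z_v:=\max\{(\phi^\delta_W)^{-1}(\delta x_t):W\text{ a path from $v$ to }t'\}.
\]
The vector $\underline z$ satisfies the arc inequalities of $F$, and $\underline z_{t'}=\delta x_t$. By~\eqref{eq.room}, also $\underline z_{o'}\le\delta x_o$. Since all maps are increasing, $(x,\max\{z,\underline z\})$ solves~\eqref{eq.system}. For each path $W$ from $v$ to $t'$ we have $z_v\ge(\phi^\delta_W)^{-1}(z_{t'})$, and this inverse map has slope at most $2$. Hence $\underline z_v\le z_v+2(2n+1)r$.

Altogether no variable has moved by more than $(4n+2)r\le6nr$. Thus $H(A,b)\le6n$.

\medskip\noindent{\em Size.}
We have $m,n\le2^{O(k)}$, and since $\kappa$ is fixed, every entry of $A$ and $b$ has $2^{O(k)}$ bits. So the system is constructed in time $2^{O(k)}$ and has length $L=2^{\Theta(k)}$. An algorithm running in time $L^{o(\log L)}$ would decide $3$-colorability of graphs with $k^2$ vertices in time $2^{o(k^2)}$, contradicting ETH.
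\end{proof}

\section{A procedure to compute $H_0(A)$ and $H(A,b)$}\label{sec.procedure}

We now turn Section~\ref{sec.upper} into an algorithm for a fixed finite sign class $\Gamma$ contained in $\Two$ or $\Pack^+$. If $\Gamma\subseteq\Two$, let $Q$ be defined by all rows of the system. Otherwise let $Q$ be defined by the rows that have a negative entry.

\subsection*{Step 1: the functions $f_{\ell',\ell}$}

Apply~\eqref{eq.double} $\lceil\log_2n\rceil$ times, storing each function as the list of its pieces. Every piece is the map of a walk with at most $2n$ arcs, so its coefficients have length polynomial in $L$. The bounds of Proposition~\ref{prop.pieces} hold at every intermediate stage. Hence this step takes polynomial time if $b=0$, and time $L^{O(\log L)}$ in general.

\subsection*{Step 2: the test set}

Take $V:=V_Q$ if $\Gamma\subseteq\Two$, and define $V$ by~\eqref{eq.V} otherwise. Since the row length is bounded by a constant, Proposition~\ref{prop.sets} shows that $|V|$ is polynomial in $m$, $n$, and $\pi$.

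\subsection*{Step 3: the linear programs}

For each nonzero $v\in V$ solve~\eqref{eq.sigma}, and if its value is finite solve~\eqref{eq.gamma}. By Proposition~\ref{prop.test}, the largest ratio $\gamma(v)/\|v\|_1$ equals $H(A,b)$. Algorithm~\ref{the.algo} summarizes the three steps.

\begin{algorithm}
\caption{Exact value of $H(A,b)$}\label{the.algo}
\begin{algorithmic}[1]
\State {\bf input:} a $\Gamma$-matrix $A$ and a vector $b$ with $P_A(b)\ne\emptyset$
\State compute the functions $f_{\ell',\ell}$ by~\eqref{eq.double}
\State form the test set $V$ of Proposition~\ref{prop.sets} and set $H:=0$
\For{each nonzero $v\in V$ for which~\eqref{eq.sigma} is finite}
\State compute $\gamma(v)$ by~\eqref{eq.gamma} and set $H:=\max\{H,\gamma(v)/\|v\|_1\}$
\EndFor
\State return $H$
\end{algorithmic}
\end{algorithm}

When $b=0$, duality gives $\gamma(v)=\max\{v\transp x:Ax\le\1\}$. So for two variables per inequality, $H_0(A)$ is obtained from at most $8n^2+2n$ linear programs over the single polyhedron $\{x:Ax\le\1\}$.

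The algorithm also runs in polynomial time for every $b$ when the entries of $A$ come from a fixed finite set, as they do for difference constraints. Indeed, each slope is then a product of at most $2n$ numbers from a fixed finite set, so there are only polynomially many slopes.

\subsection*{Assembling the cases: proof of Theorem~\ref{main.thm}}

(a) The statements for general $\Gamma$ are Propositions~\ref{prop.pack.global} and~\ref{prop.pack.local}, together with the remarks that follow them. If $\Gamma\subseteq\Pack$ is finite, apply Proposition~\ref{prop.sets}(ii). The polyhedron $Q$ is then defined by floor rows alone, so there are no arcs and $\pi=1$. Hence the test set has polynomial size for every $b$, and Step 3 computes $H(A,b)$ in polynomial time.

(b) The two algorithmic statements follow from Steps 1--3. The two lower bounds follow from Theorem~\ref{thm.local} and Proposition~\ref{prop.global}, by the observation on bipartite matrices at the start of Section~\ref{sec.lower}.

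(c) Proposition~\ref{prop.global} again gives the hardness of $H(A)$. Since $H_0(A)=H(A,0)$, it remains to show that $\Gamma$ or its mirror image $\{(q,p):(p,q)\in\Gamma\}$ falls under Proposition~\ref{prop.hard.homog}. If $\Gamma$ contains $(1,2)$ or $(2,1)$, part (i) of that proposition applies. Otherwise every type in $\Gamma$ is $(1,1)$ or has the form $(p,0)$ or $(0,q)$, and we distinguish two cases.

Suppose $\Gamma$ contains both $(2,0)$ and $(0,2)$. Since $\Gamma\not\subseteq\Two$, it also contains $(3,0)$ or $(0,3)$, and part (ii) applies.

Suppose instead that one of $(2,0)$ and $(0,2)$ is missing. By symmetry we may assume that $(0,2)\notin\Gamma$, so $\Gamma\subseteq\Pack^+$. As $\Gamma$ is not covered by (a), it contains $(1,1)$. As it is not covered by (b), it is infinite. Hence $\Gamma=\Pack^+$, and part (iii) applies. \qed

\end{document}
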